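# Online Clustering of Processes via Dominated Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online algorithm of Khaleghi, Ryabko, Mary and Preux for clustering stationary ergodic time series is revisited. A short, self-contained proof of its asymptotic consistency is given, with arbitrary dependence allowed between the sequences. The score that the algorithm minimizes is a dominated series, so its limit can be computed term by term. That limit is a positive multiple of the distributional distance, and consistency follows at once. The two bounds on the per-symbol complexity are also proved, in an explicit unit-cost model.

## 1 Introduction

This work concerns the clustering of a growing collection of growing sequences. Each sequence is drawn from one of $k$ unknown stationary ergodic distributions, and the aim is to group the sequences by distribution. Khaleghi, Ryabko, Mary and Preux [2, Theorem 3.1] showed that their online algorithm is eventually correct on every fixed finite set of sequences, and bounded its cost per symbol. We give a simpler proof of this theorem.

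**Motivation.** The algorithm clusters the first $j$ sequences for every $j$, and combines the results into weighted scores. The proof in [2] estimates these scores at finite times. It fixes an accuracy and a cut-off, chooses a time after which several approximations hold together, and bounds a normalizing factor from below. It then splits a sum into three ranges, and passes through distances between samples and processes by the triangle inequality. The consistency of the distance estimates and of the offline subroutine is imported from [8].

**Results.** We compute the limit of each score instead. The score of cluster $i$ for a sequence with distribution $\rho$ tends to
$$\text{(a positive constant)}\times d(\rho,\rho_i).$$
This one limit replaces all of the finite-time estimates above. The two facts imported in [2] are proved along the way, in a few lines each. The only tool is dominated convergence for series.

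The simplification lies in the consistency proof. For the complexity bounds we give a separate argument, which also covers a point not treated in [2, Proposition 3.1]: a new symbol changes the denominator of every frequency, including those of words that it does not complete. The bound for the full distance estimate is proved for each individual symbol. The bound for the truncated estimate is proved as an average over symbols.

**Related work.** The framework and the offline algorithm are due to Ryabko [8]. The online algorithm comes from [2], as does the key observation that a batch missing one of the distributions receives vanishing weight. The journal version [3, Theorem 12] and the adaptations of Peng, Rao and Zhao [5, 6] follow the scheme of proof described above. The accounts in [7] and [9, Theorem 4.2] refer to earlier papers for the proof. To our knowledge, the limit of the scores has not been used before.

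The other ingredients are known. We obtain convergence of the distances by Scheffé's argument [10]. The analysis of farthest-point initialization, and the observation that only finitely many quantization levels matter, are as in [8]. Suffix trees are applied to this distance in [3]. Packing an array into one integer is a classical device for unit-cost machines; see [4].

**Outline.** Section 2 fixes the setting. Section 3 states and proves the theorem. Section 4 contains closing remarks.

## 2 Preliminaries

**Notation.** For $m,l\in\mathbb N$, let $B^{m,l}$ be the partition of $\mathbb R^m$ into half-open dyadic cubes of side $2^{-l}$. For $\mathbf x=X_{1..n}$ and $B\in B^{m,l}$, let $\nu(\mathbf x,B)$ be the fraction of the $n-m+1$ windows $X_{i..i+m-1}$ that lie in $B$, or $0$ if $n<m$. For a process distribution $\rho$, write $\rho(B):=\rho(X_{1..m}\in B)$. The only property of a stationary ergodic $\rho$ that we use is that $\nu(X_{1..n},B)\to\rho(B)$ almost surely for every cube $B$.

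**Online Clustering Protocol.** Infinite real sequences $\mathbf x_1,\mathbf x_2,\dots$ have an arbitrary joint distribution. The marginal distribution of $\mathbf x_u$ is $\rho_{c(u)}$, where $\rho_1,\dots,\rho_k$ are distinct stationary ergodic distributions, all of which occur. We call $c(u)$ the *class* of $u$. Let $s_i$ be the first index of class $i$, and number the classes so that $s_1<\dots<s_k$. We take $k\ge2$, since $k=1$ is trivial.

At time $t$ the learner sees, for each $u\le N(t)$, the prefix $\mathbf x_u^t$ of $\mathbf x_u$ of length $n_u(t)$. Both $N(t)$ and every $n_u(t)$ are non-decreasing and tend to infinity. The learner outputs a partition $C_1(t),\dots,C_k(t)$ of $1..N(t)$.

**Definition 2.1 (Ground-Truth Clustering)** *The ground truth consists of the sets $\mathcal I_i:=\{u: c(u)=i\}$, $i=1..k$.*

**Definition 2.2 (Consistency)** *An algorithm is asymptotically consistent if, almost surely, for each $N$ and all sufficiently large $t$,*
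$$\{C_i(t)\cap1..N: i=1..k\}=\{\mathcal I_i\cap1..N: i=1..k\}.$$

With $w_i:=2^{-i}$, the *distributional distance* is
$$d(\rho,\rho'):=\sum_{m,l\ge1}w_mw_l\sum_{B\in B^{m,l}}|\rho(B)-\rho'(B)|.$$
The probabilities of the cubes determine a process, so $\Delta:=\min_{i\ne i'}d(\rho_i,\rho_{i'})>0$. The empirical estimate of $d$ is
$$\hat d(\mathbf x,\mathbf y):=\sum_{m,l\ge1}w_mw_l\,T^{m,l}(\mathbf x,\mathbf y),\qquad T^{m,l}(\mathbf x,\mathbf y):=\sum_{B\in B^{m,l}}|\nu(\mathbf x,B)-\nu(\mathbf y,B)|.$$
The truncated estimate $\check d$ keeps only the terms with $m\le m_n$ and $l\le l_n$. Here $m_n,l_n\to\infty$, and $n$ is the smaller of the two lengths (the larger would serve equally well).

We write $D_t(u,v)$ for $\hat d(\mathbf x_u^t,\mathbf x_v^t)$ or $\check d(\mathbf x_u^t,\mathbf x_v^t)$, whichever is in use. Both $T^{m,l}$ and $D_t$ take values in $[0,2]$.

**Offline Clustering Algorithm.** The following subroutine clusters the first $j$ sequences. Throughout, ties are broken arbitrarily.

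> **Algorithm 1** Offline Clustering Subroutine [8, 2]
>
> INPUT: the indices $1..j$, the distances $D_t$, and $k$.
>
> 1. Set $z_1\leftarrow1$. For $i=2..k$, set $z_i\leftarrow\operatorname{argmax}_{u\le j}\min_{i'<i}D_t(u,z_{i'})$.
> 2. Start one cluster at each center $z_i$. Add every other index to the cluster of its nearest center.
>
> OUTPUT: the least index of each of the $k$ clusters, listed in increasing order.

The order of the output is not written in the pseudocode of [2]. It is used in the proof there, and is explicit in [6]. Remark 3.1 shows that it is necessary.

**Cost Model.** No machine model is specified in [2]. We charge one unit for each arithmetic operation on reals, including comparison and integer part. We also charge one unit for each access to a table indexed by integers or pairs of integers. Space is the number of entries written. The parameters $w_i,m_n,l_n$ are available at unit cost.

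Let $n_{\max}:=\max_{u\le N(t)}n_u(t)$, and let $s_{\min}$ be the least gap between distinct values observed by time $t$. In complexity bounds, $\log s_{\min}^{-1}$ is read as at least $1$, and $m_n$ is taken to be non-decreasing (otherwise use its running maximum).

## 3 Theoretical Results

The theorem concerns Alg 2 below.

**Theorem 3.1 (Khaleghi, Ryabko, Mary and Preux [2])**

***i.*** *Given the correct $k$, Alg 2 is asymptotically consistent whenever every sequence has a stationary ergodic marginal distribution. This holds with $\hat d$, and with $\check d$ for any $m_n,l_n\to\infty$.*

***ii.*** *With $\hat d$, the time and space spent on each symbol at time-step $t$ are*
$$\mathcal O\big(kN(t)^2+N(t)\,n_{\max}\log s_{\min}^{-1}\big).$$
*With $\check d$, the time and space per symbol, averaged over the symbols received by time $t$, are*
$$\mathcal O\big(kN(t)^2+N(t)\,m_{n_{\max}}\log s_{\min}^{-1}\big).$$

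> **Algorithm 2** Online Clustering [2]
>
> At each time $t$:
>
> 1. For $j=k..N(t)$, let $(R_{1j},\dots,R_{kj})$ be the output of Alg 1 on $1..j$, and set $\gamma_j\leftarrow\min_{i\ne i'}D_t(R_{ij},R_{i'j})$.
> 2. Set $\eta\leftarrow\sum_{j=k}^{N(t)}j^{-2}\gamma_j$.
> 3. Put each $u\le N(t)$ into the cluster $C_i(t)$ that minimizes $F_t(u,i)/\eta$, where
> $$F_t(u,i):=\sum_{j=k}^{N(t)}j^{-2}\,\gamma_j\,D_t(u,R_{ij}).$$
>
> If $N(t)<k$ or $\eta=0$, the output is arbitrary.

The quantities $R_{ij}$, $\gamma_j$ and $\eta$ depend on $t$. Before the proof, we describe its idea.

The score $F_t$ has one term for each batch $1..j$. At any given time the latest terms may be unreliable, because they involve very short sequences. However, the $j$th term never exceeds $4j^{-2}$, so it is enough to find its limit for each *fixed* $j$. This is an offline question with two possible answers. If the batch misses a class, then $\gamma_j$ tends to zero. If it contains every class, then its representatives are eventually $s_1,\dots,s_k$.

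### 3.1 Proofs

The following proposition serves only for the complexity bounds. The proof of consistency does not depend on it.

**Proposition 3.1** *Fix $l$, and let $\mathbf x,\mathbf y$ have total length $n$.*

*(a) The sum $\sum_m w_mT^{m,l}(\mathbf x,\mathbf y)$ can be computed at cost $\mathcal O(n)$.*

*(b) If the $n$ symbols arrive one at a time, then $T^{1,l},\dots,T^{M,l}$ can be kept up to date at total cost $\mathcal O(nM)$. The value of $M$ may be raised along the way.*

**Proof** Replace each symbol $X$ by the letter $\lfloor2^lX\rfloor$, so that cubes become words. Let the word $B$ occur $a_B$ times in $\mathbf x$ and $b_B$ times in $\mathbf y$. Put $p_m:=(|\mathbf x|-m+1)^+$ and $q_m:=(|\mathbf y|-m+1)^+$. With $0/0:=0$,
$$T^{m,l}=\sum_{B}\left|\frac{a_B}{p_m}-\frac{b_B}{q_m}\right|,$$
where $B$ ranges over the words of length $m$ that occur.

(a) The suffix tree of a string of length $n$ over the alphabet $1..n$ can be built in time $\mathcal O(n)$ [1]. Rename the letters in order of first appearance, and build the tree of $\mathbf x\,\#_1\,\mathbf y\,\#_2$, where $\#_1,\#_2$ are new letters. Words containing a new letter occur only once, so they lie on leaf edges. Discard these words.

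Each remaining word lies on exactly one of the $\mathcal O(n)$ edges. The words on an edge have lengths forming an interval $I$. They share the same counts $(a,b)$, and one traversal counting leaves finds these for all edges. The edge contributes
$$\sum_{m\in I}w_m\,|a/p_m-b/q_m|.$$
If $ab=0$, the difference has constant sign on $I$. Otherwise it has the sign of $aq_m-bp_m$, which is affine in $m$ on $I$. So $I$ splits into at most two intervals of constant sign. The contribution is then obtained in $\mathcal O(1)$ operations from precomputed partial sums of $w_m/p_m$ ($m\le|\mathbf x|$) and $w_m/q_m$ ($m\le|\mathbf y|$).

(b) Give each word an integer name, stored in a table under the pair (name of the word without its last letter, last letter). Record the name of each window. For each $m$, a new symbol then changes at most one count, which is located in $\mathcal O(1)$ operations.

Fix $m$ and write $p=p_m$, $q=q_m$. If $pq=0$, then $T^{m,l}=\mathbb I\{p+q>0\}$. Let $H$ be the least power of two with $H\ge n+2$, for the current $n$, and put $\kappa(a,b):=\lfloor H^2a/(a+b)\rfloor$. Distinct fractions with denominators at most $H$ differ by at least $H^{-2}$. Hence, for $pq>0$, we have $a/p<b/q$ exactly when $\kappa(a,b)<\kappa(p,q)$. The differences $b_B/q-a_B/p$ sum to zero, so
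$$T^{m,l}=2\sum_{B:\ \kappa(a_B,b_B)<\kappa(p,q)}\left(\frac{b_B}q-\frac{a_B}p\right).\tag{1}$$
Maintain the integer $A:=\sum_Ba_BH^{\kappa(a_B,b_B)}$. Since $\sum_Ba_B<H-1$, the sum of the $a_B$ appearing in (1) equals
$$\big(A\bmod H^{\kappa(p,q)}\big)\bmod(H-1).$$
Treat the $b_B$ in the same way. A new symbol changes at most one term in each of the two integers. Every power needed is a product of tabulated numbers $H^i$ and $H^{Hi'}$ with $0\le i,i'\le H$. Thus an update and an evaluation of (1) cost $\mathcal O(1)$.

When $H$ doubles, recompute the powers and the two integers at cost $\mathcal O(H)$. These costs sum to $\mathcal O(n)$. When $M$ is raised, run the same procedure on the stored symbols for each new $m$. In all, each $m$ costs $\mathcal O(n)$. ∎

**Proof of Theorem 3.1**

**i. Consistency:** We use dominated convergence for series: if $f_j(t)\to f_j$ for every $j$, and $|f_j(t)|\le g_j$ with $\sum_jg_j<\infty$, then $\sum_jf_j(t)\to\sum_jf_j$.

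There are countably many sequences and cubes. So, whatever the joint distribution, almost surely $\nu(\mathbf x_u^t,B)\to\rho_{c(u)}(B)$ for all $u$ and $B$. Fix such an outcome. All limits below are as $t\to\infty$.

*Distances.* Once $n_u(t)\ge m$, both $\nu(\mathbf x_u^t,\cdot)$ and $\rho_{c(u)}$ sum to one over $B^{m,l}$. Therefore
$$\sum_{B\in B^{m,l}}\big|\rho_{c(u)}(B)-\nu(\mathbf x_u^t,B)\big|=2\sum_{B\in B^{m,l}}\big(\rho_{c(u)}(B)-\nu(\mathbf x_u^t,B)\big)^+\to0,$$
because the terms on the right are dominated by $\rho_{c(u)}(B)$. It follows that $T^{m,l}(\mathbf x_u^t,\mathbf x_v^t)\to\sum_{B\in B^{m,l}}|\rho_{c(u)}(B)-\rho_{c(v)}(B)|$. The terms of $\hat d$ and $\check d$ are dominated by $2w_mw_l$, and each fixed pair $(m,l)$ is eventually included in $\check d$. So in both cases
$$D_t(u,v)\to d(\rho_{c(u)},\rho_{c(v)})\quad\text{for all }u,v.\tag{2}$$

*A fixed batch.* Fix $j\ge k$. If $j<s_k$, then $1..j$ meets fewer than $k$ classes, so two of the $k$ representatives share a class. By (2),
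$$\gamma_j\le\max\{D_t(u,v):u,v\le j,\ c(u)=c(v)\}\to0.$$

If $j\ge s_k$, then $1..j$ meets every class. By (2), for large $t$ all distances within classes in $1..j$ are below $\Delta/2$, and all distances between classes are above it. As long as some class has no center, the farthest point therefore belongs to such a class. So Alg 1 picks one center in each class, and every index joins the center of its own class. Hence $R_{ij}=s_i$ for all $i$ and all large $t$, and $\gamma_j\to\Delta$.

*The scores.* Fix $u$ and $i$. The $j$th term of $F_t(u,i)$, taken to be zero for $j>N(t)$, is at most $4j^{-2}$. By the above, it tends to $0$ if $j<s_k$, and to $j^{-2}\Delta\,d(\rho_{c(u)},\rho_i)$ otherwise. Dominated convergence gives
$$F_t(u,i)\ \longrightarrow\ \Big(\Delta\sum_{j\ge s_k}j^{-2}\Big)\,d(\rho_{c(u)},\rho_i).\tag{3}$$
This limit is zero for $i=c(u)$ and positive for every other $i$. The factor $\eta$ does not depend on $i$, and it is eventually positive because $\gamma_{s_k}\to\Delta$. Thus $u\in C_{c(u)}(t)$ from some time on. Taking the latest of these times over $u=1..N$ proves consistency.

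**ii. Computational Complexity:** Write $N=N(t)$, and let $S:=\sum_{u\le N}n_u(t)\le Nn_{\max}$ be the number of symbols received. Space is bounded by the number of operations, so we count operations.

Suppose first that the distances are known. Alg 1 on $1..j$ costs $\mathcal O(kj)$ if each index keeps its distance to the nearest center chosen so far. Sorting the output and finding $\gamma_j$ cost $\mathcal O(k^2)$, where $k\le j$. Each of the $kN$ scores costs $\mathcal O(N)$. The total is $\mathcal O(kN^2)$.

It remains to maintain the distances. Let $L\ge1$ be the least level at which distinct observed values lie in distinct intervals of $B^{1,L}$. Then $L=\mathcal O(\log s_{\min}^{-1})$, and $T^{m,l}=T^{m,L}$ for $l\ge L$. So only the levels $1..L$ are needed, with the weights of the higher levels (a geometric sum) added to that of level $L$. To track $L$, store each observed value under its interval, and rebuild this table one level higher whenever two distinct values collide. This costs $\mathcal O(SL)$ over the whole run, which is within both bounds.

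A new symbol affects fewer than $N$ distances. For $\hat d$, recompute each of them by Proposition 3.1(a). This costs $\mathcal O(Nn_{\max}L)$.

For $\check d$, run Proposition 3.1(b) with $M=m_{n_{\max}}$ for every pair of sequences and every level. When a new pair or level appears, feed it the stored symbols first. The cost up to time $t$, including the formation of the weighted sums, is
$$\sum_{u<v\le N}\mathcal O\big((n_u(t)+n_v(t))ML\big)=\mathcal O(SNML).$$
This is $\mathcal O(Nm_{n_{\max}}L)$ per symbol. ∎

**Remark 3.1** Part i fails if Alg 1 lists its output in the order in which the centers were chosen. Take $k=4$ and constant sequences. Let sequences $2,3,4,5,10$ have values $1,2,3,3,1$ and lengths $t+3,t+2,t+1,t+4,t+5$, respectively. Let all others have value $0$ and length $t$.

For lengths $n,n'$, the distance $\hat d$ is $|2^{-n}-2^{-n'}|$ within a class and $2-2^{-n}-2^{-n'}$ between classes. Each new center is therefore the longest sequence whose class has no center yet. The unsorted outputs are as follows.

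| batches | output | $\sum j^{-2}$ |
|---|---|---|
| $j=4$ | $(1,2,3,4)$ | $0.0625$ |
| $5\le j\le9$ | $(1,4,2,3)$ | $0.116\ldots$ |
| $j\ge10$ | $(1,2,4,3)$ | $0.105\ldots$ |

For $u\le4$, the score $F_t(u,i)$ tends to four times the total weight of the batches in which $u$ is not in position $i$. Sequences $2$ and $4$ thus both end up in cluster $2$, although their distributions differ.

## 4 Outlook

After (2), the consistency proof uses only that the estimates are bounded and non-negative, and that $d$ vanishes exactly on pairs of equal distributions. It therefore applies to any bounded, almost surely consistent estimate of such a dissimilarity, and to any positive summable weights in place of $j^{-2}$. For these estimates the triangle inequality, which is assumed in [7], is not needed.

Proposition 3.1(b) relies on unit-cost arithmetic with long integers. The sums in (1) can instead be kept in a balanced search tree, at the price of a factor $\log n_{\max}$ in the second term of the bound for $\check d$. We do not claim that this factor can be avoided on a machine with short words, or that the bound for $\check d$ holds for each individual symbol.
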